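\documentclass[review]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\biboptions{authoryear}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tM}{\widetilde{M}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\begin{frontmatter}
\title{Asymptotically optimal identifying constraints for paired comparison models and other models with symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many models for paired comparisons are identified only up to a shift, a rotation or a reflection. We determine, with exact leading constants, the smallest average squared error that any identifying constraint and any estimator can achieve from $N$ observations. The pseudoinverse of the Fisher information, which gives the answer for the Bradley-Terry model, is attained only if some smooth constraint is orthogonal to all orbits of the symmetry. A planar rotation that cannot be fixed continuously raises the error to order $N^{-1}\log N$, and such a reflection raises it to order $N^{-1/2}$. In both cases, finding the best constraint is equivalent to solving a minimal surface problem in the Fisher metric. We solve this problem in two balanced Gaussian models. For cyclic preferences, the reference constraint is optimal. For a two-factor model of even dimension, the usual lower triangular constraint is not optimal, and we give one that is.
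\end{abstract}
\end{frontmatter}

\section{Introduction}

The model of \citet{bradley} describes comparisons among $n$ objects through scores $\beta_1,\dots,\beta_n$, with
\begin{equation}\label{eq:bt}
\operatorname{logit}\mathbb{P}(i\text{ beats }j)=\beta_i-\beta_j .
\end{equation}
Only differences of scores matter, so a constraint must be imposed before estimates can be reported. \citet{wu} showed that this choice affects their precision. Among linear constraints, the sum constraint $\one^\top\beta=0$ gives the smallest total asymptotic variance, namely the trace of the pseudoinverse $\mathcal I^\dagger$ of the Fisher information. A reference constraint $\beta_i=0$ can do much worse. They suggested that their analysis also bears on unidentifiable models in general.

Richer models have other symmetries. Cyclic preferences can be described by giving each object a second parameter $z_i\in\C$ and replacing the right side of \eqref{eq:bt} by
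\begin{equation}\label{eq:cyclic}
m_{ij}=\beta_i-\beta_j+\operatorname{Im}(\bar z_iz_j)
\end{equation}
\citep{gower,balduzzi}. A common rotation of the $z_i$ leaves \eqref{eq:cyclic} unchanged. Differences among subjects can be described by latent factors \citep{maydeu}, whose loadings are determined up to rotation and reflection. A standard constraint makes the loading matrix lower triangular with positive diagonal \citep{geweke}. Which constraint is best in such models, and how much error does it leave?

The answer at a single parameter value is known: $\mathcal I^\dagger$ gives the smallest Cram\'er-Rao bound on total variance among constraints that just identify the model \citep{carvalho,li}. However, the constraint that attains it generally depends on the unknown parameter. It is also known that a fixed constraint can behave badly \citep{stephens,hamilton,gao}, and that a continuous choice of representatives need not exist \citep{dym}. \citet{ellis} used topology to bound from below the size of the set of data on which a statistical method is unstable. Other work avoids constraints by aligning the estimate with the truth before measuring error \citep{abbe}. To our knowledge, the optimal risk over all constraints has not been determined for models with rotations or reflections.

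We determine it here. Let $R_N^*$ be the mean squared error, averaged over a smooth distribution of parameters and minimized over all measurable constraints and all estimators. Section~\ref{s:risk} defines $R_N^*$ and gives the basic bounds. Sections~\ref{s:pinv}, \ref{s:rot} and \ref{s:refl} prove, respectively, that
\begin{align*}
N R_N^*&\to\text{the least Dirichlet energy of a constraint, possibly }\infty &&\text{(any group of rigid motions)},\\
(N/\log N)\,R_N^*&\to \pi A_2 &&\text{(rotations of the plane)},\\
\sqrt N\,R_N^*&\to A_1/\sqrt\pi &&\text{(groups with two components)}.
\end{align*}
Here $A_j$ is the least weighted area of a surface of codimension $j$ on which a constraint can place the breakdown forced by the symmetry. The last case covers signs, two exchangeable labels, orthogonal groups and Euclidean motions. In Sections~\ref{s:ex1} and \ref{s:ex2} we compute $A_2$ and $A_1$ for two models of graded comparisons and obtain explicit optimal constraints.

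\section{Identifying constraints and their risk}\label{s:risk}

Suppose that $N$ subjects provide i.i.d.\ observations from a model with parameter $\theta\in\Theta\subset\R^p$. We write $\eps=N^{-1/2}$, use $|\cdot|$ for Euclidean and Frobenius norms, and let $c,C$ denote positive constants that do not depend on $N$. Two assumptions hold throughout.

\begin{assumption}\label{a:group}
$\Theta$ is a smooth submanifold of $\R^p$, possibly with boundary. A closed group $G$ of rigid motions of $\R^p$ acts freely on $\Theta$. The quotient $M=\Theta/G$ is compact and connected, of dimension $d\ge1$.
\end{assumption}

\begin{assumption}\label{a:reg}
The law of an observation depends only on the class $x\in M$ of $\theta$. It has density $\exp\{\eta(x)^\top T-\psi(\eta(x))\}$ in a minimal exponential family, and $\eta$ is a smooth embedding of $M$ into the interior of the natural parameter space.
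\end{assumption}

Thus $G$ is the only source of unidentifiability. Assumption~\ref{a:reg} accommodates Gaussian models and models with finitely many outcomes of positive probability. Distances, gradients and volumes on $M$ refer to the Fisher metric of one observation.

Let $F_x\subset\R^p$ be the orbit that corresponds to $x$. By compactness of $M$ and invariance under $G$, the Hausdorff distance between $F_x$ and $F_y$ is at most $C\dist(x,y)$. For the same reasons, the orbits have tubular neighborhoods of a common radius $\delta_0>0$. That is, when $\dist(y,F_x)\le\delta_0$, the point $\Pi(x,y)$ of $F_x$ nearest to $y\in\R^p$ is unique and smooth in $(x,y)$.

A \emph{constraint} is a Borel map $s:M\to\Theta$ with $s(x)\in F_x$. It selects one parameter for each distribution. The constrained MLE is $s(\hat x)$, where $\hat x$ maximizes the likelihood over $M$. Fix a smooth positive probability density $\rho$ on $M$, and for an $\R^p$-valued estimator $\hat s$ define
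\begin{equation}\label{eq:risk}
R_N(s,\hat s)=\int_M\E_x|\hat s-s(x)|^2\rho(x)\,dx,\qquad R_N(s)=\inf_{\hat s}R_N(s,\hat s),\qquad R_N^*=\inf_sR_N(s).
\end{equation}
The constraint may depend on $N$ and $\rho$, but it is chosen before the data are seen.

Our lower bounds start from the following inequality. For fixed $s$ it is the basis of the optimal-bias bound of \citet{young} and \citet{benhaim}.

\begin{proposition}\label{p:cr}
If $R_N(s,\hat s)<\infty$, then $u(x)=\E_x\hat s$ is smooth on $M$ and
\begin{equation}\label{eq:cr}
R_N(s,\hat s)\ge\int_M\big(|u-s|^2+\eps^2|\nabla u|^2\big)\rho\,dx .
\end{equation}
\end{proposition}

\begin{proof}
We have $\E_x|\hat s|^2<\infty$ for a dense set of $x$. By the Cauchy-Schwarz inequality, $\hat s$ is integrable at every natural parameter within a fixed distance of such an $\eta(x)$, and hence on a neighborhood of $\eta(M)$. Its mean is therefore analytic there and can be differentiated under the integral sign. Now write the error as squared bias plus variance, and apply the Cram\'er-Rao inequality to each coordinate of $\hat s$.
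\end{proof}

Minimizing over $s$ replaces $|u-s|^2$ in \eqref{eq:cr} by $\dist(u(x),F_x)^2$. The right side then becomes an energy of Ginzburg-Landau type, which is the link to minimal surfaces.

The proposition also explains why we average over $x$. If $\E_x|\hat s-s(x)|^2\le\delta_0^2$ for all $x$, then $\Pi(x,u(x))$ is a continuous constraint. When no continuous constraint exists, the worst-case error therefore exceeds $\delta_0^2$ for every constraint, estimator and sample size.

For exact constants we also need a formula for $R_N(s)$. Let $q$ be the posterior density of $x$ under the prior $\rho$, and put $K_N(x,y)=\E[q(x)q(y)]$, where the expectation is under the marginal law of the data. For $s\in L^2$ the best estimator is the posterior mean, so
\begin{equation}\label{eq:bayes}
R_N(s)=\frac12\iint|s(x)-s(y)|^2K_N(x,y)\,dx\,dy .
\end{equation}

Let $\gamma$ be the $\mathcal N(0,2I)$ density on a tangent space $T_xM$. Let $e(x,y)\in T_xM$ be smooth in $(x,y)$, with $e(x,x)=0$ and with derivative in $y$ equal to the identity at $y=x$. We write $H^1$ for the Sobolev space, and $BV$ for the functions of bounded variation. For $f\in BV$, $|Df|$ is the variation measure on the interior of $M$. The standard facts about $BV$ used below are in \citet{afp}.

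\begin{lemma}\label{l:kernel}
The following hold as $N\to\infty$.
\begin{enumerate}
\item[(a)] $K_N(x,y)\le C\eps^{-d}e^{-\dist(x,y)/\eps}$. Moreover, $\eps^dK_N(x,\exp_x\eps h)\to\rho(x)\gamma(h)$, uniformly for bounded $h$ and for $x$ in compact subsets of the interior.
\item[(b)] For $f\in H^1(M;\R^p)$,
\[
\limsup\eps^{-2}\iint|f(x)-f(y)|^2K_N\,dx\,dy\le2\int|\nabla f|^2\rho\,dx .
\]
For real $f\in BV(M)$ and continuous $W\ge0$,
\[
\limsup\eps^{-1}\iint|f(x)-f(y)|\,W(x)K_N\,dx\,dy\le\frac2{\sqrt\pi}\int W\rho\,d|Df| .
\]
The same holds on a double cover of $M$, with $K_N$ lifted to pairs of points within a fixed small distance.
\item[(c)] $\sup_x\E_x\dist(\hat x,x)^4\le C\eps^4$, and $N\,\E_x[e(x,\hat x)e(x,\hat x)^\top]\to I$ uniformly on compact subsets of the interior.
\end{enumerate}
\end{lemma}

The proof is in \ref{app:kernel}. Part (b) is a version of the limits of \citet{bbm} and \citet{davila}.

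\section{Attainability of the pseudoinverse bound}\label{s:pinv}

We regard the Fisher information $\mathcal I(\theta)$ as a $p\times p$ matrix that vanishes on the normal space of $\Theta$. The trace of $\mathcal I^\dagger$ is constant on orbits, so it is a function on $M$. For a constraint $s$, let $\mathcal E(s)=\int|\nabla s|^2\rho\,dx$ if $s\in H^1$, and $\mathcal E(s)=\infty$ otherwise.

\begin{theorem}\label{t:dirichlet}
We have
\begin{equation}\label{eq:dirichlet}
\lim_{N\to\infty}NR_N^*=\min_s\mathcal E(s)\ \ge\ \int_M\Tr(\mathcal I^\dagger)\,\rho\,dx .
\end{equation}
The inequality is an equality if and only if there is a smooth constraint whose image is orthogonal to every orbit.
\end{theorem}

\begin{proof}
By \eqref{eq:bayes} and Lemma~\ref{l:kernel}(b), $\limsup NR_N(s)\le\mathcal E(s)$ for every $s$.

Conversely, suppose that $NR_N(s_N,\hat s_N)$ tends to a finite limit $\ell$ along a subsequence, and let $u_N(x)=\E_x\hat s_N$. By \eqref{eq:cr}, $\nabla u_N$ is bounded in $L^2$ and $u_N-s_N\to0$ in $L^2$. The Poincar\'e inequality then shows that the average of $u_N$ lies within bounded distance of $\Theta$. Applying one element of $G$ to both $s_N$ and $\hat s_N$ does not change the risk, so we may assume that these averages are bounded. Along a further subsequence, $u_N$ converges weakly in $H^1$ to some $s$, and $s_N\to s$ almost everywhere. Orbits are closed, so $s$ is a constraint after a change on a null set. Lower semicontinuity gives $\mathcal E(s)\le\ell$. This proves the limit in \eqref{eq:dirichlet} and the existence of a minimizer.

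Let $J$ be the derivative at $\theta$ of the quotient map $\Theta\to M$. Write it as a $d\times p$ matrix, using an orthonormal basis of $T_xM$ and extending by zero on the normal space. Then $\mathcal I=J^\top J$ and $\Tr(\mathcal I^\dagger)=|J^\dagger|^2$. A constraint $s\in H^1$ is absolutely continuous on almost every coordinate line. So, almost everywhere, the columns of $\nabla s$ are tangent to $\Theta$ and $J\nabla s=I$. It follows that $\nabla s=J^\dagger+V$, where the columns of $V$ are tangent to the orbit and those of $J^\dagger$ are orthogonal to it. Therefore
\[
|\nabla s|^2=\Tr(\mathcal I^\dagger)+|V|^2 .
\]
This gives the inequality, with equality exactly when a minimizer has $V=0$. In that case $\nabla s=J^\dagger(s)$ is bounded, so $s$ has a Lipschitz version. The same equation then shows inductively that $s$ is smooth.
\end{proof}

In model \eqref{eq:bt}, the orbits are the lines parallel to $\one$, and the hyperplane $\one^\top\beta=0$ is orthogonal to all of them. This is why the sum constraint attains the bound. In the settings of the next two sections, the limit in \eqref{eq:dirichlet} is infinite.

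\section{Risk under different constraints for a rotation}\label{s:rot}

\begin{assumption}\label{a:rot}
The parameter is $\theta=(b,z)\in\R^{p_0}\times\C^n$, and $G$ consists of the maps $(b,z)\mapsto(b,e^{i\alpha}z)$. The manifold $M$ is orientable, $d\ge3$, and there is no continuous constraint.
\end{assumption}

The vector $b$, the radius $r=|z|>0$ and the complex line $L_x=\C z$ are smooth functions of $x$. The lines $L_x$ form a line bundle $L$ over $M$, and the last condition says that $L$ is nontrivial.

Call a smooth section $\zeta$ of $L$ \emph{regular} if both $\zeta$ and its restriction to $\partial M$ are transverse to the zero section. Its zero set $Z_\zeta$ is then a submanifold of codimension two. Requiring $z$ to be a positive multiple of $\zeta(x)$ gives the constraint $s_\zeta=(b,r\zeta/|\zeta|)$, which we complete in any measurable way on $Z_\zeta$. For example, let $P_x$ be the orthogonal projection onto $L_x$. Then $\zeta=P_x\mathbf e_1$ gives the reference constraint $z_1>0$, which breaks down where $z_1=0$.

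On $Z_\zeta$, let $\sigma_1,\sigma_2>0$ be the singular values of the derivative of $\zeta$, and put $\kappa=(\sigma_1/\sigma_2+\sigma_2/\sigma_1)/2\ge1$. Integrals over $Z_\zeta$ are with respect to $(d-2)$-dimensional volume.

\begin{proposition}\label{p:rot}
Under Assumption~\ref{a:rot}, the constrained MLE for a regular $\zeta$ satisfies
\[
\frac N{\log N}\,R_N\big(s_\zeta,s_\zeta(\hat x)\big)\to\pi\int_{Z_\zeta}\kappa\,r^2\rho .
\]
\end{proposition}

\begin{proof}
Write $s=s_\zeta$ and $t(x)=\dist(x,Z_\zeta)$. Transversality gives $|\zeta|\ge ct$. Hence $|\nabla s|\le C/t$ and $|\nabla^2s|\le C/t^2$. Also $\vol\{t<a\}\le Ca^2$, so the region $t\le\eps$ contributes $O(\eps^2)$ to the risk. For all $y$,
\[
|s(y)-s(x)-\nabla s(x)e(x,y)|\le C\dist(x,y)^2/t(x)^2 .
\]
This follows from Taylor's theorem if $\dist(x,y)\le ct(x)$, and from the boundedness of $s$ otherwise. By Lemma~\ref{l:kernel}(c), the integrated mean square of this remainder at $y=\hat x$ is at most $C\eps^4\int_{t>\eps}t^{-4}=O(\eps^2)$.

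The linear term has mean square $\eps^2(|\nabla s|^2+o(1)t^{-2})$, where the $o(1)$ is bounded on $M$ and uniform away from $\partial M$. The points within $\delta$ of $\partial M$ contribute at most $C\delta\log(1/\eps)+C_\delta$ to $\int_{t>\eps}t^{-2}$, because $Z_\zeta$ is transverse to $\partial M$. As $\delta$ is arbitrary, the risk equals
\[
\eps^2\int_{t>\eps}|\nabla s|^2\rho\,dx+o(\eps^2\log N).
\]
In suitable orthonormal coordinates $(y_1,y_2)=(t\cos\alpha,t\sin\alpha)$ normal to $Z_\zeta$, we have $\zeta=\sigma_1y_1+i\sigma_2y_2+O(t^2)$ in a unit frame of $L$. Thus
\[
|\nabla s|^2=\frac{r^2}{t^2}\Big(\frac{\sigma_1\sigma_2}{\sigma_1^2\cos^2\alpha+\sigma_2^2\sin^2\alpha}\Big)^2+O(1/t).
\]
The squared factor integrates to $2\pi\kappa$ over $\alpha$, and the radial integral of $dt/t$ is $\frac12\log N+O(1)$.
\end{proof}

This suggests making the breakdown set as small as possible. Define
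\begin{equation}\label{eq:A2}
A_2=\inf_{\zeta\text{ regular}}\int_{Z_\zeta}r^2\rho .
\end{equation}

\begin{theorem}\label{t:rot}
Under Assumption~\ref{a:rot}, $A_2>0$ and
\[
\lim_{N\to\infty}\frac N{\log N}R_N^*=\pi A_2 .
\]
Constrained MLEs under fixed constraints $s_\zeta$ come arbitrarily close to this constant.
\end{theorem}

The proof uses two results from geometric analysis. Let $M'$ be a closed, connected, oriented Riemannian manifold of dimension at least three. Let $L'$ be a nontrivial Hermitian line bundle on $M'$ with a smooth metric connection $D$. Let $\mathfrak m$ be the least mass of an integral cycle that is Poincar\'e dual to the Chern class $c_1(L')$. This minimum is attained in a nonzero homology class, so $\mathfrak m>0$.

First, for any $\lambda_j\to0$ and any $H^1$ sections $v_j$ of $L'$,
\begin{equation}\label{eq:gl}
\liminf_j\frac1{|\log\lambda_j|}\int_{M'}\Big(\frac12|Dv_j|^2+\frac{(1-|v_j|^2)^2}{4\lambda_j^2}\Big)\ge\pi\mathfrak m .
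\end{equation}
This is Theorem C(i) of \citet{cdo}, which builds on \citet{js} and \citet{abo}.

Second, $\mathfrak m$ is the infimum of the volumes of the smooth closed oriented submanifolds in that homology class \citep[Theorem 1.5 and Remark 1.6]{abcd}. Each such submanifold is the transverse zero set of a section of a line bundle with Chern class $c_1(L')$. Line bundles are classified by this class, so we may take the bundle to be $L'$.

\begin{proof}[Proof of Theorem~\ref{t:rot}]
\emph{Upper bound.} Let $\zeta$ be regular, with derivative $B$ on $Z_\zeta$. Extend $(BB^\top)^{-1/2}$ to a smooth field of real-linear, positive definite maps of $L$, using a partition of unity. Applying this field to $\zeta$ preserves the zero set and makes $\kappa=1$. Proposition~\ref{p:rot} now gives the last assertion and $\limsup(N/\log N)R_N^*\le\pi A_2$.

\emph{Lower bound.} Take constraints $s_N$ and estimators with risks $R_N\le C\log N/N$, and fix $\delta>0$. Multiply the Fisher metric by $(r^2\rho)^{2/(d-2)}$. In the new metric, the Dirichlet integral of a section $v$ equals $\int|Dv|^2r^2\rho\,dx$ computed in the old one, and the volume of $Z_\zeta$ equals the integral in \eqref{eq:A2}. Change the new metric by a factor of at most $1+\delta$ so that it is a product near $\partial M$. Choose a metric connection $D$ on $L$ that is pulled back from $\partial M$ there. Gluing two copies along $\partial M$ gives a closed manifold $M'$ and a nontrivial bundle $L'$. (If $\partial M$ is empty, we take $M'=M$ and omit the resulting factors of two.)

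A transverse section of $L'$ can be perturbed so that it is regular on both copies of $M$, with an arbitrarily small change in the volume of its zero set. The second result above therefore gives
\begin{equation}\label{eq:mass}
\mathfrak m\ge2(1-C\delta)A_2 .
\end{equation}

Let $u_N$ be the mean of the estimator, and let $U_N$ be its $\C^n$ component. Define sections of $L$ by
\[
w_N=P_xU_N/r,\qquad v_N=w_N/\max(1,|w_N|).
\]
The $\C^n$ component of $s_N$ lies in $L_x$ and has length $r$. Hence $0\le1-|v_N|\le|u_N-s_N|/r$ and $|U_N|\le r+|u_N-s_N|$. Radial truncation does not increase the norm of a covariant derivative, and $P_x$ is a contraction. So, in the Fisher metric,
\[
r|Dv_N|\le r|Dw_N|\le|\nabla u_N|+C(1+|u_N-s_N|).
\]
By \eqref{eq:cr},
\[
\int|Dv_N|^2r^2\rho\,dx\le(1+\delta)NR_N+C_\delta,\qquad\int(1-|v_N|^2)^2dx\le CR_N .
\]
Extend $v_N$ to $M'$ by reflection and apply \eqref{eq:gl} with $\lambda_N^2=\log N/N$. The second term of the integral stays bounded, and $|\log\lambda_N|\sim\frac12\log N$. We obtain
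\[
(1+C\delta)\liminf\frac{NR_N}{\log N}\ge\frac{\pi\mathfrak m}2>0 .
\]
Together with the upper bound, this shows that $A_2>0$. Inserting \eqref{eq:mass} and letting $\delta\to0$ completes the proof.
\end{proof}

\section{Risk under different constraints for a reflection}\label{s:refl}

\begin{assumption}\label{a:refl}
$G$ has exactly two connected components, and $\Theta$ is connected.
\end{assumption}

Let $G_0$ be the identity component of $G$. Each orbit has two components, and $\tM=\Theta/G_0$ is a connected double cover of $M$. For $x\in\tM$, let $\widetilde F_x$ be the corresponding component, and let $\iota x$ be the other point over the same point of $M$. We view functions on $M$ as functions on $\tM$. The gap
\[
\Delta(x)=\dist(\widetilde F_x,\widetilde F_{\iota x})
\]
is positive and Lipschitz.

A constraint $s$ selects one component of each orbit. We record the selection by the function $\chi_s(x)=1\{s(x)\in\widetilde F_x\}$. In general, a \emph{selection} is a Borel map $\chi:\tM\to\{0,1\}$ with $\chi\circ\iota=1-\chi$. Because $\tM$ is connected, every selection has to switch somewhere. Define
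\begin{equation}\label{eq:A1}
\mathcal P(\chi)=\frac12\int_{\tM}\Delta^2\rho\,d|D\chi|,\qquad A_1=\min_\chi\mathcal P(\chi),
\end{equation}
with $\mathcal P(\chi)=\infty$ if $\chi\notin BV$. If $\chi$ switches across a smooth hypersurface $Z\subset M$, then $\mathcal P(\chi)=\int_Z\Delta^2\rho$. Lifting the simplices of a triangulation of $M$ shows that $A_1<\infty$. The minimum exists by compactness in $BV$, and it is positive because no selection is constant.

To build good constraints we must also choose a point within each component. Call a bounded Borel map $S$ with $S(x)\in\widetilde F_x$ \emph{tame} if there is a Lipschitz function $t\ge0$ on $\tM$ such that, for all $a>0$ and all $x,y$,
\begin{equation}\label{eq:tame}
\vol\{t<a\}\le Ca^2,\qquad|S(x)-S(y)|\le C\dist(x,y)/t(x).
\end{equation}

\begin{lemma}\label{l:tame}
For every selection $\chi\in BV$ and every $\delta>0$, there is a tame $S$ with
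\[
\frac12\int_{\tM}|S-S\circ\iota|^2\rho\,d|D\chi|\le\mathcal P(\chi)+\delta .
\]
\end{lemma}

The proof is in \ref{app:tame}.

\begin{proposition}\label{p:refl}
For a selection $\chi\in BV$ and a tame $S$, the constraint $s=\chi S+(1-\chi)S\circ\iota$ satisfies
\[
\limsup\sqrt N\,R_N(s)\le\frac1{2\sqrt\pi}\int_{\tM}|S-S\circ\iota|^2\rho\,d|D\chi| .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:bayes} and Lemma~\ref{l:kernel}(a), $R_N(s)$ equals $\frac14\iint_{\tM\times\tM}|s(x)-s(y)|^2K_N$ up to an exponentially small term. We have
\[
s(x)-s(y)=\big(\chi(x)-\chi(y)\big)\big(S(x)-S(\iota x)\big)+\text{remainder},
\]
where the remainder is at most $|S(x)-S(y)|+|S(\iota x)-S(\iota y)|$ in norm. By \eqref{eq:tame} and Lemma~\ref{l:kernel}(a), the integral of its square against $K_N$ is at most
\[
C\int\min(1,\eps^2/t^2)\,dx=O(\eps^2\log N)=o(\eps).
\]
For the main term, apply Lemma~\ref{l:kernel}(b) to $\chi$ with any continuous $W\ge|S-S\circ\iota|^2$. The closed set $\{t=0\}$ has zero $(d-1)$-dimensional measure, so it is null for $|D\chi|$. Off this set and its image under $\iota$, the bounded function $|S-S\circ\iota|^2$ is continuous. We can therefore let $W$ decrease to it $|D\chi|$-almost everywhere.
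\end{proof}

\begin{theorem}\label{t:refl}
Under Assumption~\ref{a:refl},
\[
\lim_{N\to\infty}\sqrt N\,R_N^*=A_1/\sqrt\pi>0 .
\]
Moreover, every fixed constraint $s$ satisfies $\liminf\sqrt N\,R_N(s)\ge\mathcal P(\chi_s)/\sqrt\pi$.
\end{theorem}

\begin{proof}
The upper bound follows from Lemma~\ref{l:tame} and Proposition~\ref{p:refl}. For the lower bounds, consider a subsequence along which $R_N=R_N(s_N,\hat s_N)\le C\eps$ and $R_N/\eps$ converges. Write $\chi_N=\chi_{s_N}$. We show that $\chi_N$ converges in $L^1$, along a further subsequence, to a selection $\chi$ with $\lim R_N/\eps\ge\mathcal P(\chi)/\sqrt\pi$. This gives both assertions. The two steps follow the pattern of \citet{modica} and \citet{ponce}.

\emph{Compactness.} Let $3\delta=\min\Delta$. Let $\omega$ be a Lipschitz function with values in $[0,1]$ that equals $1$ on $[0,\delta]$ and $0$ on $[2\delta,\infty)$. With $u_N(x)=\E_x\hat s_N$, set $f_N(x)=\omega(\dist(u_N(x),\widetilde F_x))$. Then $f_N=\chi_N$ outside $B_N=\{|u_N-s_N|\ge\delta\}$, and so $\nabla f_N=0$ almost everywhere outside $B_N$. By \eqref{eq:cr}, $\vol B_N\le C\eps$ and $\int|\nabla u_N|^2\le C/\eps$. Therefore
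\[
\int|\nabla f_N|\le C\int_{B_N}(1+|\nabla u_N|)\le C .
\]
A subsequence of $f_N$, and hence of $\chi_N$, converges in $L^1$ to a selection $\chi\in BV$. Write $D\chi=\nu|D\chi|$ with $|\nu|=1$.

\emph{The constant.} Let $b(x,h)$ be a smooth function with compact support in the tangent bundle of the interior of $\tM$, and with $|b|\le\Delta^2\rho$. If $\chi_N(x)\ne\chi_N(y)$, then $|s_N(x)-s_N(y)|\ge\Delta(x)-C\dist(x,y)$. So \eqref{eq:bayes} and Lemma~\ref{l:kernel}(a) give
\[
R_N\ge\Big(\frac14-o(1)\Big)\Big|\iint\big(\chi_N(\exp_x\eps h)-\chi_N(x)\big)\,b(x,h)\gamma(h)\,dh\,dx\Big| .
\]
The geodesic flow $\Phi_t$ preserves $\gamma(h)\,dh\,dx$. The double integral therefore equals $\iint\chi_N(x)(b\circ\Phi_{-\eps}-b)\gamma\,dh\,dx$. Divide by $\eps$, pass to the limit and integrate by parts. This yields
\[
\lim\frac{R_N}\eps\ge\frac14\Big|\iint b(x,h)\,\langle\nu(x),h\rangle\,\gamma(h)\,dh\,d|D\chi|(x)\Big| .
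\]
Now let $b$ approximate $\Delta^2\rho\operatorname{sign}\langle\nu,h\rangle$. Since $\int|\langle\nu,h\rangle|\gamma(h)\,dh=2/\sqrt\pi$, the right side tends to $\mathcal P(\chi)/\sqrt\pi$.
\end{proof}

\section{Example: pairwise comparisons with cyclic preferences}\label{s:ex1}

Consider \eqref{eq:cyclic} with $n\ge4$. Shifts of $z$ can be absorbed into $\beta$, and linear maps of the plane with determinant one preserve the last term. We take as part of the model the canonical normalization
\[
\sum_i\beta_i=0,\qquad\sum_iz_i=0,\qquad\sum_iz_i^2=0,
\]
which leaves only the rotation. Equivalently, $z=r(e+if)/\sqrt2$ with $e,f$ orthonormal in $\one^\perp$. Let $(\beta,r)$ range over a compact connected smooth domain $\Omega\subset\one^\perp\times(0,\infty)$. Then $M=\Omega\times Q$, where $Q$ is the manifold of oriented planes in $\one^\perp$. Through $z$, it is also a complex projective quadric of complex dimension $n-3$.

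The matrix in \eqref{eq:cyclic} is
\[
m=\beta\one^\top-\one\beta^\top+\tau(ef^\top-fe^\top),\qquad\tau=r^2/2,
\]
and this is an embedding of $M$. Suppose that each subject compares every pair once, independently. The responses are either \emph{binary}, with logits $m_{ij}$, or \emph{graded} in the sense of \citet{scheffe}, with laws $\mathcal N(m_{ij},1)$. The bundle $L$ is the tautological bundle of $Q$, whose Chern class is minus the hyperplane class and is nonzero. So Theorem~\ref{t:rot} applies to both kinds of response, and no constraint achieves risk $o(N^{-1}\log N)$. For graded responses we can solve \eqref{eq:A2}.

\begin{corollary}\label{c:cyclic}
Suppose that responses are graded, and that under $\rho$ the plane is uniform on $Q$ and independent of $(\beta,r)$. Then
\[
R_N^*\sim2(n-3)\,\E[r^{-2}]\,\frac{\log N}N ,
\]
and the MLE under the reference constraint $z_1>0$ attains this risk asymptotically.
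\end{corollary}

\begin{proof}
The Fisher metric is
\[
\tfrac12|dm|^2=n|d\beta|^2+d\tau^2+\tau^2g_Q,\qquad g_Q=|de^\perp|^2+|df^\perp|^2,
\]
where $\perp$ denotes the component orthogonal to the plane. The metric $g_Q$ is a multiple of the Fubini-Study metric on $Q$, and $\rho$ depends only on $(\beta,r)$.

The reference section $P_x\mathbf e_1$ equals $(e_1-if_1)/\sqrt2$ in the frame $z/r$, where $e_1,f_1$ are the first coordinates of $e,f$. Its zero set is $\Omega\times H$, with $H=\{z_1=0\}$. On $H$, the covectors $de_1$ and $df_1$ are nonzero, orthogonal and of equal length. Hence the section is regular and $\kappa=1$.

Let $\zeta$ be any regular section. By Sard's theorem, its restriction to almost every slice $\{(\beta,r)\}\times Q$ is transverse. The zero set in such a slice is homologous to $H$ up to orientation. Since $H$ is a complex submanifold, Wirtinger's inequality \citep[5.4.19]{federer} shows that this zero set has volume at least that of $H$. The projection $M\to\Omega$ is $1$-Lipschitz for the metric $n|d\beta|^2+d\tau^2$. The coarea formula therefore shows that $\Omega\times H$ attains the infimum in \eqref{eq:A2}, and
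\[
A_2=\E\Big[\frac{r^2}{\tau^2}\Big]\frac{\vol H}{\vol Q},
\]
with volumes computed in $g_Q$. The oriented planes in $\R^j$ have volume $\vol(S^{j-1})\vol(S^{j-2})/2\pi$. Taking $j=n-2$ for $H$ and $j=n-1$ for $Q$ gives
\[
\frac{\vol H}{\vol Q}=\frac{\vol S^{n-4}}{\vol S^{n-2}}=\frac{n-3}{2\pi}.
\]
Since $r^2/\tau^2=4/r^2$, the claims follow from Theorem~\ref{t:rot} and Proposition~\ref{p:rot}.
\end{proof}

\section{Example: pairwise comparisons by heterogeneous subjects}\label{s:ex2}

Suppose that each subject has personal scores $\beta+\Lambda F$, where $F\sim\mathcal N(0,I_k)$, and where $\beta$ and the columns of $\Lambda$ sum to zero. The subject reports all score differences with independent Gaussian errors of known variance, which we scale to be $n$. The row means of the reports are sufficient. In orthonormal coordinates on $\one^\perp$, they follow the factor model
\begin{equation}\label{eq:factor}
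X\sim\mathcal N(\beta,\,I_m+\Lambda\Lambda^\top),\qquad\Lambda\in\R^{m\times k},\quad k<m=n-1 .
\end{equation}
The group $O(k)$ acts on $\Lambda$ from the right.

Write $\Lambda=U\operatorname{diag}(\sqrt{\ell_j})\,O$, where $U$ has orthonormal columns $u_1,\dots,u_k$, $O\in SO(k)$, and $\ell_1>\dots>\ell_k>0$. Let $(\beta,\ell)$ range over a compact connected smooth domain, with $U$ and $O$ unrestricted. Then Assumption~\ref{a:refl} holds. A point of $\tM$ is a triple $(\beta,\ell,U)$, up to an even number of sign changes of columns, and $\iota$ changes the sign of one column. Suppose that under $\rho$ the frame $U$ is uniform and independent of $(\beta,\ell)$. Define
\[
a_j=\frac{\sqrt{1+\ell_j}}{\ell_j},\qquad c_0=\frac{\Gamma((m-k+1)/2)}{\sqrt\pi\,\Gamma((m-k)/2)},\qquad B_0=\frac{4c_0}{\sqrt\pi}\,\E\big[\ell_k|a|\big].
\]

\begin{corollary}\label{c:factor}
In model \eqref{eq:factor}, $B_0\le\lim\sqrt N\,R_N^*\le\sqrt{\pi/2}\,B_0$. The limit equals $B_0$ in the following cases, where it is attained by the posterior mean under the stated constraint.
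\begin{enumerate}
\item[(a)] $k=1$, under the constraint $w^\top\Lambda>0$ for any fixed $w\ne0$.
\item[(b)] $k=2$ and $m$ is even, under the constraint that
\begin{equation}\label{eq:symp}
\sum_{i=1}^{m/2}\big(\Lambda_{2i-1,1}\Lambda_{2i,2}-\Lambda_{2i,1}\Lambda_{2i-1,2}\big)>0
\end{equation}
and that the first row of $O$ is a positive multiple of $(U_{11},U_{21})$.
\end{enumerate}
In case (b), the lower triangular constraint $s$ with positive diagonal has $\liminf\sqrt N\,R_N(s)>B_0$.
\end{corollary}

\begin{proof}
The maximum of $\Tr(\operatorname{diag}(\ell)O')$ over orthogonal $O'$ with determinant $-1$ is $\sum_j\ell_j-2\ell_k$. Hence $\Delta^2=4\ell_k$.

With $\Sigma=I+\Lambda\Lambda^\top$, the Fisher metric is $d\beta^\top\Sigma^{-1}d\beta+\frac12\Tr[(\Sigma^{-1}d\Sigma)^2]$. Moving $u_j$ at unit speed orthogonally to the span of $U$ has Fisher speed $1/a_j$. These directions are orthogonal for different $j$, and they are orthogonal to changes of $\beta$, of $\ell$ and of the basis of the span. Let $\nabla_j$ be the gradient in $u_j$ on the unit sphere $S^{m-k}$ orthogonal to the other columns. Then
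\begin{equation}\label{eq:grad}
|\nabla f|^2\ge\sum_ja_j^2|\nabla_jf|^2,
\end{equation}
with equality when $f$ depends only on the oriented span of $U$.

\emph{Lower bound.} We use Crofton's device of averaging over great circles. Let $f$ be smooth on $\tM$ with $f\circ\iota=-f$, so that $f$ is odd on each of these spheres. Then $2|f|$ at a point is at most the variation of $f$ along any half great circle that starts there. A uniform unit tangent vector has mean absolute coordinate $1/(\pi c_0)$. Averaging over $U$ and the initial direction therefore gives $\E_U|\nabla_jf|\ge2c_0\E_U|f|$. By \eqref{eq:grad} and Jensen's inequality,
\[
\E_U|\nabla f|\ge\Big(\sum_ja_j^2(\E_U|\nabla_jf|)^2\Big)^{1/2}\ge2c_0|a|\,\E_U|f| .
\]
Given a selection $\chi\in BV$, approximate $2\chi-1$ strictly by smooth functions and take their odd parts. Taking odd parts does not increase the weighted variation. Since $\rho/2$ is a probability density on $\tM$, we obtain
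\[
\mathcal P(\chi)\ge4c_0\E[\ell_k|a|]=\sqrt\pi B_0 .
\]

\emph{Two selections.} Let $\chi=1\{\phi(U)>0\}$, where $\phi$ is one of the two alternating multilinear forms below. Their zero sets are smooth hypersurfaces outside sets of codimension at least two. Let $\mu$ be the measure on the smooth part given by the coarea formula, formally $\delta(\phi)\,dU$ with $dU$ the uniform law. By the case of equality in \eqref{eq:grad},
\begin{equation}\label{eq:wall}
\mathcal P(\chi)=\E\Big[4\ell_k\int\Big(\sum_ja_j^2|\nabla_j\phi|^2\Big)^{1/2}d\mu\Big],\qquad\int|\nabla_j\phi|\,d\mu=c_0 .
\end{equation}
The second identity holds because $\phi$ is linear in $u_j$. Its zero set on almost every sphere is thus an equator, and $c_0=\vol(S^{m-k-1})/\vol(S^{m-k})$.

First let $\phi=\det U_{\rm top}$, the determinant of the first $k$ rows. On the smooth part of the zero set, $U_{\rm top}$ has unit right and left null vectors $v$ and $w$. The matrix of cofactors is a multiple of $wv^\top$, and $(w,0)$ is orthogonal to the span of $U$. Hence $|\nabla_j\phi|=\varkappa|v_j|$, where $\varkappa$ is the norm of that matrix. By invariance under right multiplication by $SO(k)$, the vector $\pm v$ is uniform on the sphere under the normalized measure $\varkappa\,d\mu$. The inner integral in \eqref{eq:wall} is therefore
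\begin{equation}\label{eq:det}
c_0\,\frac{\E_v(\sum_ja_j^2v_j^2)^{1/2}}{\E_v|v_1|}.
\end{equation}
The numerator is at most $|a|/\sqrt k$, and the denominator is at least $\sqrt{2/(\pi k)}$. With Theorem~\ref{t:refl}, this proves the general bounds.

For $k=1$, \eqref{eq:det} equals $c_0|a|$. Proposition~\ref{p:refl} with $S=\sqrt{\ell_1}u_1$ then gives (a), since any direction can serve as the first coordinate. For $k=2$, Jensen's inequality is strict, and \eqref{eq:det} exceeds $c_0|a|$. The lower triangular constraint selects $\det U_{\rm top}>0$, so Theorem~\ref{t:refl} gives the last assertion.

Now let $k=2$ and let $m$ be even. Take $\phi=u_1^\top Ju_2$, where $J$ is the skew-symmetric orthogonal matrix of the form in \eqref{eq:symp}. Where $\phi=0$, both $Ju_1$ and $Ju_2$ are unit vectors orthogonal to the span of $U$. Thus $|\nabla_1\phi|=|\nabla_2\phi|=1$, and \eqref{eq:wall} gives $\mathcal P(\chi)=\sqrt\pi B_0$.

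Finally, let $t=(U_{11}^2+U_{21}^2)^{1/2}$, and let $O\in SO(2)$ have first row $(U_{11},U_{21})/t$. Then $S=(\beta,U\operatorname{diag}(\sqrt{\ell_j})O)$ is unchanged when $U$ is replaced by $-U$, so it is defined on $\tM$. It is tame with this $t$. Changing the sign of $u_2$ leaves $O$ fixed, so $|S-S\circ\iota|=2\sqrt{\ell_2}=\Delta$ wherever $t>0$. Proposition~\ref{p:refl} gives (b).
\end{proof}

\section{Discussion}

\citet{wu} found that a poorly determined reference object passes its uncertainty on to all other objects, and that the sum constraint avoids this. Our results show that this remedy depends on the geometry of shifts. When a rotation or reflection cannot be fixed continuously, every constraint acts as a poor reference for some parameter values. Under the constraints in our examples, the error is still of order $1/N$ at each fixed parameter off the breakdown set. The parameters near that set dominate the average, however, and the best one can do is to make the set small. Theorems~\ref{t:rot} and \ref{t:refl} say exactly how its size should be measured.

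The resulting advice depends on the symmetry. Shifts should be removed by the sum constraint. In the balanced models above, a planar rotation or a single sign should be removed by a reference object. The reflection of two factors in even dimension should be removed by \eqref{eq:symp}, which uses all rows of the loading matrix. For unbalanced designs, Proposition~\ref{p:rot} gives a formula for comparing candidate reference objects before the data are collected.

Our analysis keeps the dimension fixed and treats constraints chosen in advance, as is needed when the parameter is to mean the same thing in different studies. For other groups, such as permutations of three or more labels, Theorem~\ref{t:dirichlet} decides whether the rate $1/N$ is achievable. When it is not, the exact constant for such groups remains open. So does the exact value of $A_1$ in the factor models not covered by Corollary~\ref{c:factor}(a) and (b).

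\appendix

\section{Proof of Lemma~\ref{l:kernel}}\label{app:kernel}

Let $\bar T$ be the sample mean of $T$, and set $\xi_x=\sqrt N(\bar T-\E_xT)$. Expanding the cumulant function $\psi$ shows that, for each $\lambda$, $\sup_x\E_xe^{\lambda|\xi_x|}$ is bounded for large $N$. It also shows that $\xi_{x_N}$ is asymptotically normal under $x_N$ whenever $x_N$ converges. The likelihood $p_x$ of the sample satisfies
\begin{equation}\label{eq:lr}
\log(p_y/p_x)=\sqrt N\,(\eta(y)-\eta(x))^\top\xi_x-N\,\mathrm{KL}(x,y),
\end{equation}
where $\mathrm{KL}$ is the Kullback-Leibler divergence for one observation. By Assumption~\ref{a:reg} and compactness, each of $|\eta(y)-\eta(x)|$, $|\E_yT-\E_xT|$ and $\mathrm{KL}(x,y)^{1/2}$ is comparable to $\dist(x,y)$.

\emph{Part (a).} In $q(y)=\rho(y)/\int(p_z/p_y)\rho(z)\,dz$, restrict the integral to $\dist(z,y)\le\eps$. By \eqref{eq:lr},
\begin{equation}\label{eq:post}
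q(y)\le C\eps^{-d}e^{C|\xi_y|}.
\end{equation}
On the event $|\xi_y|\le|\xi_x|$, we have $|\xi_x|\ge|\xi_x-\xi_y|/2\ge c\dist(x,y)/\eps$. The contribution of this event to $K_N(x,y)=\rho(x)\E_xq(y)$ is therefore at most
\[
C\eps^{-d}\,\E_x\big[e^{C|\xi_x|};\,|\xi_x|\ge c\dist(x,y)/\eps\big]\le C\eps^{-d}e^{-\dist(x,y)/\eps}.
\]
The complementary event is handled by exchanging $x$ and $y$.

Next let $(x_N,h_N)\to(x,h)$ with $x$ in the interior, and sample under $x_N$. By Skorokhod's representation we may assume that $\xi_{x_N}$ converges almost surely. Then the log-likelihood ratio at $\exp_{x_N}\eps h'$ converges, locally uniformly in $h'$, to $\langle h',Y\rangle-|h'|^2/2$, where $Y$ is standard normal. By \eqref{eq:lr}, the ratio at distance $\eps t$ from $x_N$ is at most $\exp(C|\xi_{x_N}|t-ct^2)$. Dominated convergence shows that $\eps^dq(\exp_{x_N}\eps h_N)$ tends to the standard normal density at $h-Y$. These variables are uniformly integrable by \eqref{eq:post}, and the limit has mean $\gamma(h)$. As the sequence was arbitrary, the convergence is uniform on compact sets.

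\emph{Part (c).} Since $p_{\hat x}\ge p_x$, \eqref{eq:lr} gives $\dist(\hat x,x)\le C\eps|\xi_x|$. This proves the moment bound. In the representation above, $e(x_N,\hat x)/\eps$ is then bounded and converges to $Y$, the unique maximizer of the limit. The moment bound gives convergence of second moments.

\emph{Part (b).} Let $j=2$ in the Sobolev case, with $W=1$, and let $j=1$ in the $BV$ case. Embed $M$ in its double and extend the metric smoothly. Extend $f$ by reflection, so that its derivative puts no mass on $\partial M$. By (a), pairs farther apart than a fixed small $r_0$ are negligible.

For the remaining pairs, substitute $y=\exp_x\eps h$. Let $k_N(x,h)$ be $W(x)K_N(x,y)$ times the Jacobian when $x,y\in M$ and $\eps|h|\le r_0$, and let it be zero otherwise. Then $k_N\le Ce^{-c|h|}$, and $k_N\to W\rho\gamma$ locally uniformly over the interior. The geodesic flow $\Phi_t$ preserves $|h|$ and $dh\,dx$. For smooth $f$, the fundamental theorem of calculus and Jensen's inequality give
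\[
\eps^{-j}\iint|f(\exp_x\eps h)-f(x)|^jk_N\,dh\,dx\le\int_0^1\!\!\iint|\nabla f(x)h|^j\,k_N\big(\Phi_{-t\eps}(x,h)\big)\,dh\,dx\,dt .
\]
This extends to $H^1$ by density. It extends to $BV$, with $|\nabla f\,h|\,dx$ replaced by $|\langle\nu,h\rangle|\,d|Df|$, where $Df=\nu|Df|$. To see this, approximate the upper semicontinuous function $k_N$ from above by continuous functions, approximate $f$ strictly by smooth functions, and use Reshetnyak's continuity theorem.

Dominated convergence now gives both bounds, because $\int|\nabla f\,h|^2\gamma\,dh=2|\nabla f|^2$ and $\int|\langle\nu,h\rangle|\gamma\,dh=2/\sqrt\pi$. The argument on a double cover is identical. \qed

\section{Proof of Lemma~\ref{l:tame}}\label{app:tame}

\emph{A tame map exists.} We use the retraction onto a skeleton that is familiar from the theory of Sobolev mappings \citep{hanglin}. A smooth triangulation identifies $\tM$, in a bi-Lipschitz way, with a finite simplicial complex. The sets $\widetilde F_x$ are connected. We can therefore choose points in them at the vertices and join these points smoothly along the edges. This gives a Lipschitz map $S^{(1)}$ on the $1$-skeleton with $S^{(1)}(x)\in\widetilde F_x$.

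Pass to the barycentric subdivision. Let $t(x)$ be the total barycentric weight that $x$ puts on the original vertices and edge midpoints. If $d=1$, then $t=1$. Otherwise, on each top simplex, $t$ is the sum of two of the $d+1$ barycentric coordinates. In both cases $\vol\{t<a\}\le Ca^2$.

For $t(x)>0$, let $f(x)$ be the weighted average of those vertices and midpoints. It lies in the $1$-skeleton, and in a common simplex with $x$. Both $t$ and $tf$ are piecewise linear, so $|f(x)-f(y)|\le C\dist(x,y)/t(x)$.

Divide the segment from $f(x)$ to $x$ into $l$ equal steps $x_0,\dots,x_l$. Define $S_0=S^{(1)}(f(x))$ and $S_j=\Pi(x_j,S_{j-1})$, where $\Pi$ now projects onto the components. For a fixed large $l$, all these projections are defined. They are evaluated on a compact set, on which $\Pi$ is Lipschitz. By induction on $j$, the map $S(x)=S_l$ satisfies \eqref{eq:tame} on $\{t>0\}$. On $\{t=0\}$, make any bounded Borel choice. The inequality persists, because $t(y)=0$ implies $\dist(x,y)\ge ct(x)$.

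\emph{The jump can be made nearly minimal.} The set $\{t=0\}$ is null for $|D\chi|$, and $S$ is continuous off it. Fix $\delta'>0$. By inner regularity, there are finitely many compact sets $C_i\subset\tM$ with the following properties. The sets $C_i$ and $\iota C_i$ are pairwise disjoint. Together they carry all but $\delta'$ of $|D\chi|$. On each of them, $S$ and $\Delta$ oscillate by at most $\delta'$.

Pick $x_i\in C_i$. Since $G_0$ acts transitively and isometrically on each component, there is $g_i\in G_0$ with $|S(x_i)-g_iS(\iota x_i)|=\Delta(x_i)$. Because $S$ is bounded, the $g_i$ lie in a compact set that does not depend on $\delta'$. They can be joined to the identity by smooth paths within another such compact set. Composing these paths with cutoff functions of disjoint supports gives a smooth map $g:\tM\to G_0$ that equals $g_i$ on $\iota C_i$ and the identity on $C_i$.

The map $S'(x)=g(x)S(x)$ is tame, and its supremum norm is bounded independently of $\delta'$. On $C_i\cup\iota C_i$, we have $|S'-S'\circ\iota|\le\Delta+3\delta'$. Hence
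\[
\frac12\int_{\tM}|S'-S'\circ\iota|^2\rho\,d|D\chi|\le\mathcal P(\chi)+C\delta',
\]
and it remains to take $\delta'$ small. \qed

\end{document}
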